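# Linear Sketches as Area Cutting Processes

Claude

*Autonomous unpublished manuscript*

## How Many Counters Does Distinct Counting Need?

### ABSTRACT

Ting showed that a sketch which ignores duplicates is an area cutting process, and that the order of its cuts can give a better cardinality estimate than its final state. A linear sketch is the opposite kind of object: it records every duplicate and forgets the order. This paper shows that, in the worst case, multiplicity and order are worth the same. From the bucket counts of a fully random hash we compute an estimate with exactly the distribution of the streaming martingale estimator. It survives merges, and deletions that leave the frequencies nonnegative. When multiplicities are unbounded, the counts, the entire hashed stream, and the area process have equal minimax risk for every bounded loss and bounded range of cardinalities.

The same geometry determines how many linear measurements are needed to estimate the number of nonzero entries of a real vector. For relative root mean squared error $\epsilon$ and at most $N$ nonzero entries, the answer is
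$$(1+o(1))\,\frac{\ln(1+2\epsilon^2N)}{2\epsilon^2}$$
as $\epsilon\to0$ and $N\to\infty$, provided that $\epsilon^2N\to\infty$ or the universe is much larger than $N$. The lower bound covers every random real matrix and every estimator. The cost is counted in measurements, not bits, and the matching decoder is not efficient.

**Categories and Subject Descriptors:** G.3 [Probability and Statistics]: Probabilistic algorithms

**Keywords:** distinct elements, linear sketch, martingale, sparsity estimation

## 1. INTRODUCTION

Distinct counts are often needed for data that is spread over many machines or subject to deletions. The usual tool is a linear sketch, an array of counters in which each counter is a linear function of the item frequencies. Such arrays can be added and subtracted, and so they keep no trace of the order of arrival.

Order is valuable. Ting [16] and Cohen [3] showed that watching a sketch change gives a martingale estimator which can beat the best use of the final sketch. The S-bitmap of Chen et al. [2] also relies on order. For the Flajolet-Martin (FM) bitmap [8] with $m$ rows, the martingale estimator has asymptotic relative variance $\ln2/(2m)\approx0.35/m$ [11, 14]. The Cramér-Rao bound for the final bitmap is $6\ln2/(\pi^2m)\approx0.42/m$ [13]. The streaming gain is generally lost on merging [11], although Ting [17] recovers some of it for Min-count.

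Ting's theory explains the gain for sketches that duplicates cannot change. Each such sketch cuts area out of the hash space, and the sequence of areas is a sufficient statistic. Counters fall outside this theory, since an item that lands in the cut area still changes them. We ask what those items are worth, and whether a linear sketch has an area process of its own.

Existing work does not answer this. Standard estimators for hashed counters look only at which counters are nonzero [10, 18], while Favaro and Sesia [6] use their values under a prior on the frequencies. Woodruff and Yang [19] prove lower bounds on bits, up to constant factors. Agarwal et al. [1] bound the number of measurements when one matrix must work for all vectors. For randomized real sketches we know of no earlier lower bound of order $\epsilon^{-2}\log N$ on the number of counters.

This paper gives three results. First, an arrival order can be manufactured from nonnegative bucket counts, so the streaming gain is fully available to a mergeable sketch. Second, against unbounded multiplicities, neither the counts nor the whole hashed stream can improve on the area process. Third, an arbitrary linear sketch of real frequencies is limited by an area cutting process with about one cut per counter. With a matching construction, this gives the formula in the abstract, in the regime stated there. To first order, that formula is also the number of bits in an S-bitmap of the same range and accuracy [2].

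Section 2 gives the estimator and section 3 proves the equivalence of counts and order. Section 4 describes the area process of a general linear sketch, and section 5 derives the lower bound from it. Section 6 constructs a self-similar sketch that attains the bound.

## 2. COUNTING WITH LINEAR SKETCHES

Items come from $[U]=\{1,\dots,U\}$. The data is a frequency vector $f\in\mathbb R^U$, and its cardinality $n$ is the number of nonzero entries. A random seed $\omega$, independent of $f$, determines a matrix $A\in\mathbb R^{B\times U}$ with columns $h(x)$. The *linear sketch* is the vector of $B$ counters $Af=\sum_xf_xh(x)$. The columns may have any joint distribution.

An estimator is a measurable function $\hat N(\omega,Af)$, whose own coins are part of $\omega$. The sketch has *error $\epsilon$* on a set of vectors if some estimator satisfies $\mathbb E(\hat N-n)^2\le\epsilon^2n^2$ for each $f$ in the set.

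| Symbol | Description |
|---|---|
| $n$, $N$ | Cardinality, and its largest allowed value |
| $U$, $B$ | Universe size, number of counters |
| $p_c$, $Y_c$ | Probability and count of bucket $c$ |
| $q$ | Uncut area |
| $u(t)$ | Expected uncut area at time $t$ |
| $\beta(\epsilon,N)$ | $\ln(1+2\epsilon^2N)/(2\epsilon^2)$ |

Table 1: Notation

The simplest linear sketches use buckets. Each item is hashed independently to a bucket $b(x)$ with $P(b(x)=c)=p_c$, and the sketch stores $Y_c=\sum_{b(x)=c}f_x$.

The *bitmap* of this hash records only which buckets have been hit. On a stream, let $q_t$ be the total probability of the buckets missed by the first $t$ distinct items. The martingale estimator adds $1/q_t$ whenever distinct item $t+1$ hits a new bucket. If every $q_t$ is positive, then [16, 14]
$$\mathbb E\hat N=n,\qquad \mathrm{Var}(\hat N)=\sum_{t=0}^{n-1}\mathbb E\left(\frac1{q_t}-1\right).\tag{1}$$

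### 2.1 The shuffle estimator

The martingale estimator does not need the true order of arrival. Any order chosen independently of the hash will do, and the counts are enough to simulate one.

**Algorithm 1** The shuffle estimator.

```
function Shuffle(Y, p)
    for each bucket c with Y[c] > 0 do
        τ[c] ← independent exponential with rate Y[c]
    estimate ← 0,  q ← 1
    for each such bucket c in increasing order of τ[c] do
        estimate ← estimate + 1/q
        q ← q − p[c]
    return estimate
```

THEOREM 1. *For every nonnegative $f$, the output of algorithm 1 has the distribution of the bitmap's martingale estimator on a stream of $n$ distinct items.*

PROOF. Give each item $x$ in the support an independent exponential clock of rate $f_x$. Listing the items in the order their clocks ring gives a stream of $n$ distinct items that is independent of the hash. Given the hash, the first ring in bucket $c$ is exponential with rate $Y_c$, independently across buckets. So the algorithm's order has the same conditional law as the order in which this stream first hits the buckets. □

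With FM bucket probabilities, the shuffle estimator is therefore unbiased with asymptotic relative variance about $0.35/m$. This is 18% below the Cramér-Rao bound for estimators that see only which counters are nonzero. It requires one sort, and averaging several independent runs cannot increase the variance.

## 3. OPTIMALITY

### 3.1 Counts versus order

Algorithm 1 uses the counts only to produce an order. We show that in the worst case they contain nothing else. Consider three observers of a finite stream $X_1,X_2,\dots$ of insertions. They see, respectively:

- the sequence of uncut areas after each change to the bitmap;
- the final counts $(Y_c)$;
- the entire hashed stream $b(X_1),b(X_2),\dots$, with duplicates.

Each knows $(p_c)$, has private coins and unlimited memory, and has no other information.

We use a result of Gravin, Sun and Tang [9, Lemma 2.4]. For every $N$ and $\delta>0$ there are bounded random positive integers $t_1>\dots>t_N$ such that any two subsequences of equal length have laws within total variation distance $\delta$.

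THEOREM 2. *Fix $(p_c)$, $N$, and a loss $\ell(n,\hat N)\in[0,1]$. Over all finite streams with $n\le N$, the three observers have the same minimax risk.*

PROOF. Call the risks $r_{area}$, $r_{count}$ and $r_{stream}$. The hashed stream determines the areas, so $r_{stream}\le r_{area}$.

Given the counts, arrange $Y_c$ copies of each label $c$ in uniformly random order. The result is distributed as the hash of a uniformly permuted stream. Hence $r_{count}\le r_{stream}$.

It remains to show $r_{area}\le r_{count}$. Take $t_1>\dots>t_N$ as above and a large integer $R$. Given these, draw $w_j$ independently and uniformly from $\{1,\dots,R^{t_j}\}$. For each $n\le N$, consider a stream in which item $j\le n$ occurs $w_j$ times.

Condition on the hash values. Let $i_1<\dots<i_k$ be the items that are first, by index, in their buckets $c_1,\dots,c_k$. Then $Y_{c_l}$ equals $w_{i_l}$ plus a shift of at most $NR^{t_{i_l}-1}$. The shifts involve only the weights of the other items. Given those weights and the $t_j$, the $w_{i_l}$ are independent and uniform. So the law of $(Y_{c_1},\dots,Y_{c_k})$ is within $N^2/R$ of that of $(w_{i_1},\dots,w_{i_k})$, which is within $\delta$ of that of $(w_1,\dots,w_k)$. Thus the list $(c_1,\dots,c_k)$ suffices to simulate the counts within distance $\delta+N^2/R$, without knowledge of $n$.

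Finally, put $z_l=p_{c_1}+\dots+p_{c_l}$. The probability of the list is
$$p_{c_1}\cdots p_{c_k}\sum_{e_1+\dots+e_k=n-k}z_1^{e_1}\cdots z_k^{e_k},$$
which depends on the list only through the areas $1-z_l$. Given the areas, the list is uniform among the finitely many compatible lists, so the first observer can simulate it too.

Applying any count estimator to the simulated counts gives $r_{area}\le r_{count}+\delta+N^2/R$. Let $\delta\to0$ and $R\to\infty$. □

For bucket hashes, Ting's sufficiency theorem [16, Theorem 4] therefore holds in the minimax sense without the assumption that duplicates are ignored.

### 3.2 Counters versus bits

Theorem 2 fixes the hash, and its hard streams are enormously long. The rest of the paper optimizes over all matrices, using a different hard input. We study sequences of parameters with
$$\epsilon\to0,\qquad N\to\infty,\qquad U\ge N,\qquad\text{and either }\ U/N\to\infty\ \text{ or }\ \epsilon^2N\to\infty.\tag{2}$$
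Write $\beta=\beta(\epsilon,N)$. Since $N/(1+2\epsilon^2N)\le\beta\le N$, we have $\beta\to\infty$.

As in compressed sensing, the cost is the number of counters and the frequencies are real. Some such convention is necessary, since one counter with rationally independent coefficients encodes an entire integer vector. The range of the frequencies must also be allowed to grow with the precision of the coefficients. For a fixed range, sketches with stable coefficients need only $O(\epsilon^{-2})$ counters at constant failure probability [4].

## 4. LINEAR SKETCHES: A GEOMETRIC INTERPRETATION

Imagine reading the items from heaviest to lightest, with large gaps between their frequencies. Suppose the column $h(x)$ is a modest linear combination of heavier columns. Then its contribution to $Af$ looks like a small change in the heavier frequencies, and $x$ cannot be seen. The heavier items have cut it out.

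To make this precise, fix $\rho\ge2$. For a set $P$ of items, define the cut region
$$\Gamma(P)=\Big\{x\in[U]:\ h(x)=\sum_{y\in P}\alpha_yh(y)\ \text{ for some }\alpha\text{ with }\|\alpha\|_2\le\rho\Big\}.$$
Start with $P$ empty. When an item outside $\Gamma(P)$ arrives, call it a *pivot* and add it to $P$. The region $\Gamma(P)$ grows and contains every item seen so far, so duplicates have no effect. This is an area cutting process with uncut area $q=1-|\Gamma(P)|/U$. For a bucket sketch it is the bitmap.

Let $J_\rho\le U$ be the largest number of pivots that any stream can produce for the given seed.

THEOREM 3. *For every real sketch, $\limsup_{\rho\to\infty}\mathbb EJ_\rho\le B$. If $B\le U$ and the entries of $A$ are integers of absolute value at most $M$, where $M\ge1$, then*
$$J_\rho\le B\left(1+\frac{\ln(MU)}{\ln\rho}\right).$$

PROOF. Fix the seed. There are finitely many pairs $(P,x)$. So for large $\rho$, each $\Gamma(P)$ contains every item whose column lies in the span of the columns of $P$. Every pivot then raises the dimension of the span, and $J_\rho\le B$. The first claim follows from Fatou's lemma applied to $U-J_\rho$.

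For the second claim, let $L$ be the span of the pivot columns and let $\Sigma=\sum_{y\in P}h(y)h(y)^T$. Let $\Delta$ be the determinant of $\Sigma$ restricted to $L$. Let $\mathrm{covol}(L)$ be the covolume of the lattice $L\cap\mathbb Z^B$ in $L$. Its square is a positive integer Gram determinant, so it is at least 1. Track the potential
$$\Psi=\Delta/\mathrm{covol}(L)^2,$$
which starts at 1. Consider a new pivot with column $v$.

If $v\notin L$, let $d$ be its distance from $L$. By the Cauchy-Binet formula, $\Delta$ is multiplied by $d^2$. The new lattice contains $(L\cap\mathbb Z^B)+\mathbb Zv$, so the covolume is multiplied by at most $d$. Hence $\Psi$ does not decrease. There are at most $B$ such pivots.

If $v\in L$, its shortest coefficient vector has squared norm $v^T\Sigma^+v>\rho^2$. Both $\Delta$ and $\Psi$ are multiplied by $1+v^T\Sigma^+v>\rho^2$.

Since $\mathrm{tr}\,\Sigma\le UBM^2\le(MU)^2$, we always have $\Psi\le(MU)^{2B}$. So there are at most $B\ln(MU)/\ln\rho$ pivots of the second kind. □

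Now feed the process independent uniform items from $[U]$ at the times of a rate one Poisson process. Let $u(t)$ be the expected uncut area at time $t$, averaged over the seed as well. This function is nonincreasing and at most 1. It is positive unless $A=0$ almost surely, in which case no error below 1 is possible. Pivots arrive at rate $q$, so
$$\int_0^\infty u(t)\,dt\le\mathbb EJ_\rho.\tag{3}$$

## 5. THE NUMBER OF COUNTERS

### 5.1 Accuracy requires uncut area

The next theorem says that the variance formula (1), with the area replaced by its mean, limits every estimator based on $Af$. Blocks of widely separated magnitudes are a familiar device in sketching lower bounds [5]. Here they are combined with the Cramér-Rao inequality for biased estimators.

THEOREM 4. *There is an absolute constant $c_0$ with the following property. Fix an integer $K\ge4$ and put $\gamma=1/K$. Let $1/N\le\epsilon\le\epsilon_0(K)$, where $\epsilon_0(K)>0$ is sufficiently small, and put $R=2\rho N^6$. Suppose a sketch has error $\epsilon$ on all vectors with $n\le N$ whose nonzero entries lie in $[1,2NR^K]$. Then*
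$$\int_0^\lambda\frac{dt}{u(t)}\le(1+c_0\gamma)(\lambda+\epsilon^2\lambda^2)$$
*whenever $K\le\lambda\le\Lambda:=(1-3\gamma)\min(N,\gamma^2U)$.*

PROOF. Clip the estimator to $[0,N]$, which does not increase its error.

*The input.* Put $s=\gamma\lambda$ and choose parameters $a_0,\dots,a_K\in[s,(1+\gamma)s]$. Their sum $a$ satisfies
$$a\le(1+\gamma)^2\lambda\le(1-\gamma)\min(N,\gamma^2U).$$
Block $j$ consists of $T_j\sim Poisson(a_j)$ uniform draws from $[U]$. Each draw in it receives a weight uniform on $[R^{K-j},2R^{K-j}]$. All these choices are independent. Let $f_x$ be the total weight of the draws equal to $x$. Let $n$ be the cardinality of $f$, and let $T=\sum_jT_j$. The error guarantee applies to $f$ whenever $T\le N$.

Run the cutting process through blocks $0,\dots,K$ in order. Call a draw *hidden* if it lies in the region already cut at the start of its block, and *visible* otherwise. Every pivot is visible. Let $y'$ be the contribution of the visible draws to $Af$.

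*Hidden draws can be removed.* Condition on the seed, on the draws with $T\le N$, and on the hidden weights. Write each hidden column as a combination of pivot columns from earlier blocks, with coefficients at most $\rho$ in absolute value. Then $Af$ is obtained from $y'$ by shifting the pivot weights.

A pivot in block $j$ is shifted by at most $2\rho NR^{K-j-1}$, and its weight is uniform on an interval of length $R^{K-j}$. There are at most $N$ pivots. So the conditional laws of $Af$ and $y'$ are within total variation distance $2\rho N^2/R=N^{-4}$.

Let $\phi$ be the average of $\hat N(\omega,y')$ over the weights. It is a bounded function of the seed and the ordered visible draws in each block, and this function does not depend on the $a_j$. By Jensen's inequality,
$$\mathbb E(\phi-n)^2\le\epsilon^2\,\mathbb ET^2+N^{-2}+\mathbb E\big[T^2\,1(T>N)\big].$$
Since $a\le(1-\gamma)N$ and $N\ge1/\epsilon_0$, the Poisson tail bound makes the last term at most $N^{-2}$. The right side is then at most $\epsilon^2(a^2+a+2)\le\epsilon^2(a+2)^2$. Using $\lambda\ge K$,
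$$\mathbb E(\phi-n)^2\le\sigma^2,\qquad\sigma:=(1+5\gamma)\epsilon\lambda.\tag{4}$$

*The information in the visible draws.* Let $Q_j$ be the uncut area at the start of block $j$. It is determined by the seed and the earlier visible draws. Given these, the visible draws of block $j$ are $Z_j\sim Poisson(a_jQ_j)$ uniform items from the uncut region. The likelihood of the visible data therefore depends on the parameters through $\prod_ja_j^{Z_j}e^{-a_jQ_j}$.

The scores $S_j=Z_j/a_j-Q_j$ are martingale differences, and hence orthogonal. Their variances are $u_j/a_j$, where
$$u_j=\mathbb EQ_j=u(a_0+\dots+a_{j-1})\le u(js).$$
Put $g=\mathbb E\phi$ and $g_j=\partial g/\partial a_j$. Since $\phi$ is bounded, we may differentiate the likelihood to get $g_j=\mathrm{Cov}(\phi,S_j)$. Bessel's inequality gives $\mathrm{Var}(\phi)\ge\sum_ja_jg_j^2/u_j$. Differentiating the likelihood of all the draws instead gives $\mathrm{Cov}(\phi,T_j)=a_jg_j$. Therefore
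$$\mathrm{Var}(\phi-T)\ \ge\ \sum_ja_j\left(\frac{g_j^2}{u_j}-2g_j+1\right)\ \ge\ s\sum_jg_j^2\left(\frac1{u(js)}-1\right),\tag{5}$$
where the second step uses $1-2g_j\ge-g_j^2$.

*Removing the bias.* We have $\mathbb En=U(1-e^{-a/U})$, whose derivative in $a_j$ is at least $1-\gamma^2$. By (4), $|g-\mathbb En|\le\sigma$ throughout the parameter box. The box has side $\gamma^2\lambda$, so the average of $g_j$ over it is at least
$$1-\gamma^2-\frac{2\sigma}{\gamma^2\lambda}\ge1-\gamma$$
when $\epsilon_0$ is small. The average of $g_j^2$ is thus at least $(1-\gamma)^2$.

Next, $T-n$ is a sum of $U$ independent copies of $(X-1)_+$ with $X\sim Poisson(a/U)$. Since $(X-1)_+^2\le X(X-1)$, its variance is at most $a^2/U\le2\gamma^2\lambda$. Together with (4), this gives
$$\mathrm{Var}(\phi-T)\le(1+\gamma)\sigma^2+(1+1/\gamma)\,2\gamma^2\lambda\le(1+\gamma)\sigma^2+4\gamma\lambda.$$
Average (5) over the box. The function $1/u-1$ is nonnegative and nondecreasing, so the sum dominates the integral and
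$$(1-\gamma)^2\int_0^\lambda\left(\frac1{u(t)}-1\right)dt\le(1+\gamma)(1+5\gamma)^2\epsilon^2\lambda^2+4\gamma\lambda.$$
The claim follows since $\gamma\le1/4$. □

### 5.2 Uncut area requires counters

A large uncut area produces frequent cuts, and theorem 3 allows only about one cut per counter.

THEOREM 5. *Fix $\eta\in(0,1)$. Far enough along any sequence satisfying (2), the following hold.*

*(a) Every real sketch with error $\epsilon$ on all nonnegative vectors with $n\le N$ has $B\ge(1-\eta)\beta$.*

*(b) Suppose the entries of $A$ are integers of absolute value at most $M$, where $M\ge1$. Then the same bound holds when error $\epsilon$ is required only for vectors with $n\le N$ whose nonzero entries are reals in $[1,(MU)^C]$. The constant $C$ depends only on $\eta$.*

PROOF. If $\epsilon<1/N$, replace it by $1/N$. This weakens the hypothesis and changes $\beta$ by a factor $1+o(1)$. We may also assume $B\le U$, since $\beta\le N\le U$.

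Fix $K\ge4$ and $\gamma=1/K$. By theorem 3 we can choose $\rho$ with $\mathbb EJ_\rho\le(1+\gamma)B$. In case (b) take $\rho=(MU)^K$, so that $2NR^K\le(MU)^{K^2+7K+2}$. Theorem 4 applies in both cases, with $C=K^2+7K+2$ in the second.

Put $\kappa=1+c_0\gamma$ and
$$V(\lambda)=\int_0^\lambda\frac{dt}{u(t)},\qquad W(\lambda)=\kappa(\lambda+\epsilon^2\lambda^2+2K).$$
Eventually $K\le\Lambda$ and $\epsilon^2K\le1$. Then $V\le W$ on $[K,\Lambda]$ by theorem 4, and on $[0,K]$ because $V(K)\le2\kappa K$.

Let $\psi=(W')^{-2}$, which is positive and decreasing. Convexity of $z\mapsto1/z$ gives
$$u=\frac1{V'}\ge\frac1{W'}-(V'-W')\psi$$
almost everywhere. Integrating by parts and using $V\le W$,
$$\int_0^\Lambda(V'-W')\psi=\big[(V-W)\psi\big]_0^\Lambda-\int_0^\Lambda(V-W)\psi'\le W(0)\psi(0)\le2K.$$
By (3),
$$(1+\gamma)B\ \ge\ \int_0^\Lambda u\ \ge\ \int_0^\Lambda\frac{dt}{\kappa(1+2\epsilon^2t)}-2K\ =\ \frac{\beta(\epsilon,\Lambda)}\kappa-2K.$$

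By concavity, $\beta(\epsilon,\Lambda)\ge(1-3\gamma)\,\beta(\epsilon,\min(N,\gamma^2U))$. If $U/N\to\infty$, the minimum is eventually $N$. If $\epsilon^2N\to\infty$, it is at least $\gamma^2N$, and $\beta(\epsilon,\gamma^2N)/\beta\to1$. Since $\beta\to\infty$,
$$\liminf\frac B\beta\ge\frac{1-3\gamma}{(1+\gamma)(1+c_0\gamma)}.$$
Choose $K$ so that this exceeds $1-\eta$. □

## 6. A SELF-SIMILAR LINEAR SKETCH

The last proof is tight when the uncut area at time $t$ is about $\theta/(\theta+t)$ with $\theta=1/(2\epsilon^2)$. This is the probability of a new value when sampling from a Dirichlet process, which suggests the right buckets.

### 6.1 Stick-breaking buckets

Fix $\theta>1$. As part of the seed, draw independent $\xi_c\sim Beta(1,\theta)$ and set $p_c=\xi_c\prod_{d<c}(1-\xi_d)$. We use three classical facts about independent samples from these random probabilities [7; 15, Chapter 3].

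1. After $t\ge1$ samples, the total probability $q_t$ of the unseen buckets is $Beta(\theta,t)$.
2. The events that sample $t+1$ hits a new bucket, for $t\ge0$, are independent with probabilities $\theta/(\theta+t)$.
3. Listed in order of discovery, the bucket probabilities again have the stick-breaking law.

By the third fact, each cut keeps an independent $Beta(\theta,1)$ fraction of the area. The process is strongly self-similar in Ting's sense, and for integer $\theta$ its cuts have the same law as those of Min-count with $\theta$ samples [16, Section 6].

THEOREM 6. *With stick-breaking buckets, the shuffle estimator is unbiased for every nonnegative $f$ and has variance exactly*
$$\frac{n(n-1)}{2(\theta-1)}.$$

PROOF. By the first fact, $\mathbb E(1/q_t)-1=t/(\theta-1)$, and this also holds at $t=0$. Apply theorem 1 and (1) given $(p_c)$, then average and sum over $t<n$. □

### 6.2 Attaining the lower bound

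There are infinitely many buckets, but few are occupied, so a random linear map can compress their counts. Negative frequencies are handled by heavy-tailed multipliers, in the spirit of [4], which write an order into the magnitudes of the counts.

THEOREM 7. *Fix $\eta\in(0,1)$. Far enough along any sequence satisfying (2), there is a sketch with an integer matrix and $B\le(1+\eta)\beta$ that has error $\epsilon$ on all real vectors with $n\le N$. If only nonnegative vectors are allowed, its entries can be bounded by $(U/\epsilon)^{C}$, where $C$ depends only on $\eta$.*

PROOF. Put $\delta=\eta/4$ and
$$\theta=1+\frac1{2\epsilon^2(1-3\epsilon)},\qquad\mu=1+\theta\ln\Big(1+\frac N\theta\Big),$$
$$k=\min\big(N,\lceil(1+\delta)\mu\rceil\big),\qquad B=k+\lceil\delta k\rceil.$$
Then $\mu=(1+o(1))\beta$, so eventually $B\le(1+\eta)\beta$. The variance in theorem 6 is at most $(1-3\epsilon)\epsilon^2n^2$.

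*Few buckets are hit.* We claim that the support hits more than $k$ buckets with probability at most $\epsilon^3$. This is trivial if $k=N$. Otherwise
$$N>(1+\delta)\mu\ge\frac{(1+\delta)N}{1+N/\theta},$$
so $N/\theta>\delta$ and $\mu\ge\theta\ln(1+\delta)$. By the second fact, the number of buckets hit is a sum of independent indicators with mean at most $\mu$. The Chernoff bound gives probability at most $e^{-\delta^2\mu/3}$, which is eventually below $\epsilon^3$.

*Compression.* The universe occupies at most $U$ buckets, so given the seed we may regard $Y$ as a vector in $\mathbb R^U$. Let $G$ be an independent $B\times U$ matrix with independent entries uniform on $\{1,\dots,M\}$, where $M=\lceil(U/\epsilon)^{3/\delta}\rceil$. The sketch is $GY$.

Say that a *collision* occurs if some $z\ne Y$ with at most $k$ nonzero entries has $Gz=GY$. We use Odlyzko's observation [12]. A vector in $\mathbb R^B$ with independent coordinates, each taking any given value with probability at most $1/M$, lies in a fixed subspace of dimension at most $k$ with probability at most $M^{k-B}$. The reason is that on the subspace, some $k$ coordinates determine the rest.

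Fix $Y$ and a set $S$ of $k$ coordinates that is to contain the support of $z$. If $Y$ is not supported in $S$, a collision puts $G_{S^c}Y_{S^c}$ in the column span of the independent matrix $G_S$. If $Y$ is supported in $S$, a collision puts a column of $G_S$ in the span of the others. In either case the probability is at most $kM^{k-B}$. Summing over $S$,
$$P(\text{collision})\le k\binom UkM^{k-B}\le U^k(\epsilon/U)^{3k}\le\epsilon^3/N^2.$$

*Nonnegative vectors.* The decoder searches for solutions of $Gz=GY$ with at most $k$ nonzero entries. If there is exactly one, it runs algorithm 1 on that solution and clips the result to $[0,N]$. Otherwise it returns 0. When $f=0$ it always returns 0, so assume $n\ge1$.

Collisions add at most $\epsilon^3$ to the mean squared error. Without a collision, the decoder either recovers $Y$ or returns 0 because more than $k$ buckets were hit. The latter event adds at most $\epsilon^3n^2$. The total is at most $\epsilon^2n^2$, and the matrix entries are at most $M$.

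*Signed vectors.* Before bucketing, multiply $f_x$ by $4^{e_x}$, where the $e_x$ are independent and uniform on $\{1,\dots,D\}$ with $D=\lceil N^2/\epsilon^3\rceil$. For two items in the support, the ratio of their scaled magnitudes lies in $(1/4,4)$ with probability at most $2/D$. So some pair does so with probability at most $n^2/D$. This event adds at most $\epsilon^3n^2$ to the mean squared error.

Outside this event, a bucket whose largest scaled magnitude is $w$ has $2w/3<|Y_c|<4w/3$. Every bucket that is hit is therefore nonzero. Moreover, sorting the buckets by decreasing $|Y_c|$ gives their order of first hits when the support is listed by decreasing $|f_x|4^{e_x}$. That listing is independent of the buckets, so its martingale estimator has the mean and variance in theorem 6.

Decode as before, using this sort in place of the exponential clocks. The mean squared error is at most $(1-3\epsilon)\epsilon^2n^2+3\epsilon^3n^2=\epsilon^2n^2$. □

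Theorems 5 and 7 show that under (2), the least number of counters is $(1+o(1))\beta$, for nonnegative and for signed vectors alike. In particular, take $U=N$ with $\epsilon\to0$ and $\epsilon^2N\to\infty$. Estimating the support size of an arbitrary vector in $\mathbb R^N$ then takes $(\tfrac12+o(1))\,\epsilon^{-2}\ln(\epsilon^2N)$ linear measurements.

## 7. DISCUSSION AND FUTURE WORK

These results do not improve bit complexity. Sketches designed to save bits reduce their counters modulo a small prime [10, 18], which destroys the magnitudes that algorithm 1 needs. The shuffle estimator is most useful where full counts are kept anyway. Our constructions also assume fully random hashing and do not charge for the seed.

The decoder in theorem 7 uses exhaustive search. It would be useful to reach the same number of counters throughout regime (2) with fast decoding.

Theorem 2 concerns the worst multiplicities. On mild data the counts say more, and if every frequency is 1 their sum is exactly $n$. We do not know how quickly the minimax risk from counts approaches that of the area process as a bound on the multiplicities grows. Theorem 5 uses real frequencies, and it does not address the number of counters needed when the matrix and the data are both bounded integers.

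## 8. CONCLUSION

Area cutting was introduced to describe sketches that ignore duplicates, but it also governs linear sketches. Nonnegative bucket counts can simulate an order of arrival exactly, and against unbounded multiplicities they offer no further advantage. For a general matrix, heavy items cut out the light items whose columns they can imitate, and each counter pays for about one cut. In regime (2), an optimal linear sketch of real frequencies therefore needs asymptotically as many counters as an S-bitmap needs bits, and it supports merges and deletions.
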